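# Correlation Clustering via Disjoint Open Wedges: Min-Max Bounds and Combinatorial Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A packing of disjoint open wedges is the simplest proof that a graph cannot be clustered with few mistakes, and it is the lower bound behind match-flip-pivot algorithms. Analyses of those algorithms use only that the packing is maximal. We ask how much a *maximum* packing proves. For cluster deletion the answer is exactly a factor of 2: every graph becomes a disjoint union of cliques after deleting at most twice as many edges as it has edge-disjoint open wedges. The previous bound was 3. For cluster editing we lower the bound from 4.5 to 3, and this extends to integer penalties on non-edges and to cannot-link constraints. For fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds a clustering and a packing within a factor $3+\varepsilon$ of each other. Our main tool is an approximate Tutte–Berge formula, with an optimal constant, for rainbow matchings in arbitrary graphs.

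## 1. Introduction

Correlation clustering (Bansal et al., 2004) partitions a set of objects according to pairwise judgments of similarity. Two basic cases are stated on an unsigned graph. *Cluster editing* asks for the fewest edge additions and deletions that leave a disjoint union of cliques, and *cluster deletion* permits only deletions. Both are NP-hard, and in both the basic obstruction is the *open wedge*, an induced path on three nodes. Every clustering makes a mistake on every open wedge, so a list of disjoint wedges is an easily checked lower bound.

*Fractional lower bounds.* Most approximation guarantees are proved against a linear program (LP). The analysis of Pivot shows that the cluster editing optimum is at most 3 times the largest *fractional* wedge packing (Ailon et al., 2008), and Cao, Huang, and Su (2024) improved this to 2.4. Stronger relaxations give factors well below 2 (García-Soriano & Schohn, 2026). These analyses do not produce a list of disjoint wedges.

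*Integral lower bounds.* The match-flip-pivot method of Veldt (2022) does produce one. It finds a maximal packing, turns it into a strong triadic closure labeling, and rounds the labeling. The resulting cost is at most 6 times the size of the packing for cluster editing, and at most 4 times for cluster deletion. Later work lowers these factors to 4.5 (Adriaens & Tatti, 2026) and 3 (Balmaseda et al., 2024). In Veldt's experiments, the ratios were close to 2 for cluster deletion and below 3 for cluster editing.

**The present work: how good is the best packing?** All of these integral bounds hold for an arbitrary maximal packing, so they do not tell us how strong this kind of certificate can be. We study the worst-case ratio between the optimal clustering cost and the size of a *maximum* packing. This is a clustering analogue of Tuza's (1990) problem on packing and covering triangles, and to our knowledge it has not been studied. We prove the following.

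- **Cluster deletion.** The worst-case ratio is exactly 2. One maximum matching computation gives a packing that certifies a 2-approximate solution. A maximal packing does not always suffice.
- **Cluster editing.** The ratio is at most 3, even with arbitrary positive integer or infinite penalties on non-edges. For fixed $\varepsilon>0$, a clustering and a packing within a factor $3+\varepsilon$ can be found deterministically in polynomial time, without solving an LP.
- **Rainbow matchings.** In every edge-colored graph, a Tutte–Berge type expression is within a factor 3 of the largest rainbow matching. This constant is optimal.

We do not determine the exact ratio for cluster editing, which lies between 2 and 3.

Both clustering results use *partial* labelings, which may leave many wedges uncovered. We show that uncovered wedges cost only the rank of the graph they form. Matching theory then gives a partial labeling whose cost is bounded in terms of the maximum packing.

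## 2. Preliminaries and Related Work

All graphs are finite, simple, and undirected. We write $\mu(F)$ for the matching number of a graph $F$. Its *rank* $\operatorname{rk}(F)$ is the number of nodes minus the number of components.

**Open wedges.** In $G=(V,E)$, two edges $(i,k),(j,k)\in E$ with $i\ne j$ and $(i,j)\notin E$ form an open wedge centered at $k$. We call $(i,j)$ its *open pair*.

### 2.1. Clustering Objectives and Wedge Packings

An instance is a graph $G=(V,E)$ with a penalty $w_{ij}\in\{1,2,\dots\}\cup\{\infty\}$ on each non-edge. A clustering pays 1 for each edge between clusters and $w_{ij}$ for each non-edge $(i,j)$ inside a cluster. Let $\mathit{OPT}$ be the minimum cost.

Cluster editing is the case $w\equiv1$, and cluster deletion is the case $w\equiv\infty$. Mixing the two gives correlation clustering with cannot-link constraints. A constant finite penalty $w$ gives the unweighted LambdaCC objective with $\lambda=w/(w+1)$, up to scaling (Veldt et al., 2018).

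A *packing* is a set of edge-disjoint open wedges in which each non-edge $(i,j)$ is the open pair of at most $w_{ij}$ wedges. Let $\nu$ be the largest size of a packing. In any clustering, every wedge has a cut edge or has its open pair inside a cluster. Hence
$$\nu\le \mathit{OPT}.$$
The claw $K_{1,3}$ has $\nu=1$ and $\mathit{OPT}=2$ for every choice of penalties, so no ratio below 2 is possible.

### 2.2. Packings as Colored Matchings

The *Gallai graph* $\mathcal G$ has node set $E$ and one edge for each open wedge of $G$, joining the two edges of that wedge. We color this edge by the wedge's open pair, and give color $c=(i,j)$ the capacity $w_c=w_{ij}$.

In any edge-colored graph with capacities, call an edge set *admissible* if it has at most $w_c$ edges of each color $c$. Packings are exactly the admissible matchings of $\mathcal G$. For cluster deletion these are ordinary matchings. For cluster editing they are *rainbow* matchings, which use each color at most once.

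A graph is *factor-critical* if deleting any one node leaves a graph with a perfect matching. We use the following classical result, whose decomposition can be computed in polynomial time.

**Theorem 2.1** (Gallai–Edmonds; see Lovász & Plummer, 1986, Theorem 3.2.1). *In a graph $F$, let $D$ be the set of nodes missed by some maximum matching. Let $A$ be the set of nodes outside $D$ with a neighbor in $D$, and let $C$ be the remaining nodes. Let $D_1,\dots,D_q$ be the node sets of the components of $F[D]$. Then:*

- (G1) *Each $F[D_i]$ is factor-critical.*
- (G2) *$F[C]$ has a perfect matching.*
- (G3) *Each nonempty $A'\subseteq A$ has neighbors in more than $|A'|$ of the sets $D_i$.*
- (G4) $2\mu(F)=|C|+2|A|+|D|-q$.

### 2.3. Earlier Bounds for Packings

A strong triadic closure (STC) labeling marks a set of edges as weak so that each open wedge has a weak edge. An STC+ labeling may also cover a wedge by adding its open pair (Sintos & Tsaparas, 2014).

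A maximal packing $P$ for cluster editing gives an STC+ labeling of size $3|P|$. Veldt (2022) rounds such labelings at a loss of 2, and Adriaens and Tatti (2026) at a loss of $3/2$. The resulting inequality $\mathit{OPT}\le4.5\nu$ is the best we know from earlier work. Bengali and Veldt (2023) extend the labeling approach to LambdaCC.

For cluster deletion, Balmaseda et al. (2024) prove $\mathit{OPT}\le3|P|$ and show that 3 is asymptotically tight for match-flip-pivot. A factor of 2 against fractional packings would not by itself improve this, since the claw has a fractional packing of value $3\nu/2$.

Packings are also used as lower bounds in exact and parameterized algorithms (Li et al., 2024). A deterministic combinatorial $(3+\varepsilon)$-approximation for cluster editing is known through approximately solving a covering LP (Fischer et al., 2025). What our algorithm adds is an integral certificate.

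## 3. Rounding Partial Labelings

Let $H$ be an edge-colored graph with capacities. For a set $T$ of colors and a set $Z$ of nodes, let $H-T-Z$ be obtained by deleting the edges with colors in $T$ and the nodes in $Z$. With $w(T)=\sum_{c\in T}w_c$, define
$$\beta(T,Z)=w(T)+2|Z|+\operatorname{rk}(H-T-Z). \tag{1}$$

When $H=\mathcal G$, we call $(T,Z)$ a *partial labeling*. Here $T$ is a set of non-edges to add to $G$, and $Z$ is a set of weak edges. The rank term is zero exactly when $(T,Z)$ is an STC+ labeling. Otherwise, the uncovered wedges link the edges of $E\setminus Z$ into components, and each component is charged one less than its size.

### 3.1. Algorithmic Splitting Primitive

We round with the *Repulsion* procedure of Cao and Xu (2026). It differs from Pivot by continuing to split a cluster after forming it. They show that it is a linear-time randomized 2-approximation for cluster deletion.

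> **Algorithm 1.** Repulsion$(G,T)$
>
> **Input:** Graph $G=(V,E)$ and a set $T$ of non-edges.
> **Output:** A partition of $V$ into cliques of $\hat G=(V,E\cup T)$.
>
> 1. Start with the single cluster $V$.
> 2. For each $v\in V$, in uniformly random order, split the cluster $S$ containing $v$ into $S\cap N_{\hat G}[v]$ and $S\setminus N_{\hat G}[v]$, discarding an empty part.

**Theorem 3.1.** *For every partial labeling $(T,Z)$, the output of Algorithm 1 has expected cost at most $\beta(T,Z)$. Given $(T,Z)$, a clustering of cost at most $\beta(T,Z)$ can be found deterministically in polynomial time.*

All proofs are in the appendix. As in the analysis of Cao and Xu, we average over the next pivot and credit one unit for separating an added pair. The new ingredient is the rank term. We show that, on average, cutting the last edges of a component is offset by separating one pair in $Z\cup T$. This saving of one unit per component accounts for the odd components that distinguish integral from fractional matchings.

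### 3.2. A Tight Bound for Cluster Deletion

**Corollary 3.2.** *For cluster deletion, $\nu\le\mathit{OPT}\le2\nu$, and the constant 2 is optimal. Repulsion$(G,\emptyset)$ deletes at most $2\nu$ edges in expectation. A packing $P$ and a feasible clustering of cost at most $2|P|$ can be found deterministically in polynomial time.*

Maximality alone is not enough. Consider the graph on $\mathbb Z_7\times\{0,1\}$ in which distinct nodes are adjacent when their first coordinates have cyclic distance at most 2. This doubles each node of the complement of a 7-cycle, an example used by Grüttemeier and Komusiewicz (2020).

The graph has 63 edges and clique number 6. A partition into cliques therefore keeps at most $15+15+1$ edges, so $\mathit{OPT}\ge32$. For each node $(i,a)$, take the wedge centered there with ends $(i+2,a)$ and $(i-2,1-a)$. These 14 wedges use every edge of cyclic distance 2 exactly once, and no two remaining edges form an open wedge. This packing $P$ is maximal, yet $\mathit{OPT}>2|P|$.

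## 4. Rainbow Matching Bounds for Cluster Editing

With finite penalties, wedges compete for open pairs, and Theorem 2.1 no longer describes the maximum packing. We prove a substitute that holds for every coloring.

**Theorem 4.1.** *Let $H$ be an edge-colored graph with capacities in $\{1,2,\dots\}\cup\{\infty\}$, and let $\nu$ be the largest size of an admissible matching. Then*
$$\nu\le\min_{T,Z}\beta(T,Z)\le3\nu,$$
*and the constant 3 is optimal. For $0<\varepsilon\le1$, an admissible matching $M$ and sets $T,Z$ with $\beta(T,Z)\le(3+\varepsilon)|M|$ can be found deterministically in time $N^{O(1/\varepsilon)}$, where $N$ is the size of the input.*

Applying Theorem 4.1 to $\mathcal G$ and rounding with Theorem 3.1 gives our main result.

**Corollary 4.2.** *For cluster editing, and for every other instance in Section 2.1,*
$$\nu\le\mathit{OPT}\le3\nu.$$
*For fixed $\varepsilon>0$, a deterministic polynomial-time algorithm returns a packing $P$ and a clustering of cost at most $(3+\varepsilon)|P|$.*

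To prove Theorem 4.1, we maintain an admissible subgraph of $H$, all of whose matchings are then admissible. We exchange edges to free up colors, and put a color in $T$ only when its edges cannot be exchanged away. The main task is to bound the number of these edges.

### 4.1. Critical Edges

We view edge sets as spanning subgraphs of $H$. The *height* of $F$ is the pair $h(F)=(\mu(F),|D|)$, with $D$ as in Theorem 2.1. Heights are ordered lexicographically. Growing a rainbow subgraph through its Gallai–Edmonds structure is an idea of Aharoni et al. (2019).

**Lemma 4.3.** *If $F\subseteq F'$, then $h(F)\le h(F')$. If equality holds, then $F$ and $F'$ have the same sets $D_1,\dots,D_q,A,C$.*

Call $g\in F$ *critical in $F$* if $h(F-g)<h(F)$. Critical edges inside the sets $D_i$ are controlled by the next lemma.

**Lemma 4.4.** *Let $J$ be a factor-critical graph on $2t+1$ nodes. Let $S$ be a set of edges such that $J-g$ is not factor-critical for any $g\in S$. Then*
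$$|S|+\operatorname{rk}(J-S)\le3t.$$

The proof shows that each edge of $S$ gives a linear factor of a Pfaffian of degree $t$. It uses the matrix of Tutte (1947), through a characterization of factor-critical graphs close to one of Szegedy and Szegedy (2006).

**Lemma 4.5.** *Every critical edge of $F$ lies inside $C$, joins $A$ to $D$, or lies inside $D$. Moreover:*

- (a) *At most $|C|/2$ critical edges lie inside $C$.*
- (b) *If $a\in A$ meets two critical edges, they are its only edges to $D$.*
- (c) *Every set $S$ of critical edges inside $D$ satisfies $|S|+\operatorname{rk}(F[D]-S)\le\frac32(|D|-q)$.*

### 4.2. The Exchange Algorithm

A *family* is a nonempty collection of admissible sets of equal height that is connected under adding or removing one edge. By Lemma 4.3, its members share one Gallai–Edmonds decomposition and one matching number $\mu$.

A color $c$ is *full* in $F$ if $F$ has exactly $w_c$ edges of color $c$. If $c$ is full throughout a family, all members have the same edges of color $c$, since adding or removing one would change their number.

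Given families $\mathcal F_1\supseteq\dots\supseteq\mathcal F_m$ with $m\ge1$, let $T_0=\emptyset$, and let $T_i$ be the set of colors full throughout $\mathcal F_i$. Then $T_0\subseteq T_1\subseteq\dots\subseteq T_m$. Define
$$r_i(F)=\operatorname{rk}(F[D]-T_i).$$
These families form a *chain* if:

- (C1) For $0\le i<m$, the function $r_i$ has a constant value $\rho_i$ on $\mathcal F_{i+1}$.
- (C2) We have $w(T_{m-1})\le3\mu$, and $w(T_i)-w(T_{i-1})>\varepsilon\mu$ for $1\le i<m$.

For $i=0$, condition (C1) is automatic, with $\rho_0=|D|-q$. In particular, any single family is a chain.

To *insert $F'$ at level $\ell$* means to add $F'$ to $\mathcal F_1,\dots,\mathcal F_\ell$ and discard all later families. To *append $F'$* means to add $\{F'\}$ as a new last family.

> **Algorithm 2.** Exchange$(H,w,\varepsilon)$
>
> **Input:** Edge-colored graph $H$, capacities $w$, and $\varepsilon\ge0$.
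> **Output:** An admissible matching $M$ and sets $T,Z$.
>
> Start with the chain $\mathcal F_1=\{\emptyset\}$. Repeatedly use the first applicable rule.
>
> 1. *Add.* Suppose an edge $e$ has color outside $T_m$ and lies in no member of $\mathcal F_m$. Choose $F\in\mathcal F_m$ in which this color is not full, and let $F'=F+e$.
>    - (a) If $h(F')>h(F)$, restart with the chain $\mathcal F_1=\{F'\}$.
>    - (b) Otherwise, if $r_i(F')>\rho_i$ for some $1\le i<m$, take the least such $i$. Insert $F'$ at level $i$, then append $F'$.
>    - (c) Otherwise, insert $F'$ at level $m$.
> 2. *Remove.* Suppose $F\in\mathcal F_m$ has a noncritical edge $g$ with color in $T_\ell\setminus T_{\ell-1}$, and $r_i(F-g)=\rho_i$ for all $i<\ell$. Insert $F-g$ at level $\ell$.
> 3. *Extend.* If $w(T_m)-w(T_{m-1})>\varepsilon\mu$, append any $F\in\mathcal F_m$.
> 4. *Stop.* Return a maximum matching $M$ of any $F\in\mathcal F_m$, the set $T=T_m$, and the set $Z$ of nodes in $A$ that have an edge to $D$ in $H-T$.

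**Lemma 4.6.** *Suppose neither Rule 1 nor Rule 2 applies to a chain, and define $T,Z$ as in Rule 4. Then $w(T_m)\le3\mu$ and*
$$\beta(T,Z)\le3\mu+w(T_m)-w(T_{m-1}).$$

The exchanges resemble those in matroid intersection. Termination follows from a lexicographic potential, in the style of Haxell (1995). Taking $\varepsilon=0$ gives the exact bound in Theorem 4.1, while a fixed $\varepsilon>0$ keeps the chain length constant.

## 5. Discussion and Open Questions

A maximum wedge packing determines the cluster deletion optimum within a factor of 2, which is tight, and the cluster editing optimum within a factor of 3. The main remaining question is whether $\mathit{OPT}\le2\nu$ also holds for cluster editing. This would imply that the canonical LP relaxation has integrality gap 2.

Any improvement must use more about wedges than Theorem 4.1 does. Our tight example for that theorem, a properly 3-colored $K_4$, does not occur in a colored Gallai graph: a $K_4$ there comes from an induced $K_{1,4}$ and has six colors. It is also open whether the factor 3 can be certified exactly in polynomial time. Finally, Algorithm 2 is not designed to be practical, and it would be useful to know how much of its guarantee a few rounds of local exchanges recover.

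## A. Proofs for Rounding Algorithms

### A.1. Proof of Theorem 3.1

We may assume $w(T)<\infty$. Once a node has been processed, it is adjacent in $\hat G$ to every other node of its cluster, and this remains true afterward. The final clusters are therefore cliques of $\hat G$.

Call a pair of nodes *intact* if both lie in the same current cluster. Each component of $\mathcal G-T-Z$ is a set of edges of $G$. Call it *alive* if one of these edges is intact, and *dead* otherwise. Let $d$ be the number of dead components, and let $s$ be the number of pairs in $Z\cup T$ that are not intact. Initially $d=s=0$.

*Bounding the cost.* Let $r=\operatorname{rk}(\mathcal G-T-Z)$. There are $|E|-|Z|-r$ components, and each one alive at the end contains an uncut edge. So at most $|Z|+r+d$ edges are cut.

Every non-edge of $G$ inside a final cluster belongs to $T$. At least $s-|Z|$ pairs of $T$ are separated, and each has penalty at least 1. Hence non-edges cost at most $w(T)-s+|Z|$. In total, the cost is at most
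$$\beta(T,Z)+d-s. \tag{2}$$

*Bounding one step.* Let $U$ be the set of unprocessed nodes before some step. Define
$$\begin{aligned}
\mathcal X&=\{(v,K): v\in U,\ K\text{ is alive, and pivoting on }v\text{ would kill }K\},\\
\mathcal Y&=\{(x,p): x\in U,\ p\in Z\cup T\text{ is intact, and pivoting on }x\text{ would separate }p\}.
\end{aligned}$$
Summed over all pivots in $U$, the change in $d-s$ is $|\mathcal X|-|\mathcal Y|$. We construct an injection from $\mathcal X$ to $\mathcal Y$.

Given $(v,K)\in\mathcal X$, choose an intact edge $(u,x)\in K$. Pivoting on $v$ separates it. So $u$, $x$, and $v$ lie in one cluster, and we may assume $u\in N_{\hat G}[v]$ and $x\notin N_{\hat G}[v]$. Since $u$ is adjacent to $x$, we have $u\ne v$.

Suppose $(u,v)\notin Z\cup T$. Then $(u,v)$ and $(u,x)$ are edges in $E\setminus Z$, and they form an open wedge whose open pair $(v,x)$ is outside $T$. Thus $(u,v)\in K$. This edge stays intact when we pivot on $v$, a contradiction. Hence $(u,v)\in Z\cup T$.

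The node $x$ is unprocessed, because its cluster contains $v$ and they are not adjacent in $\hat G$. Pivoting on $x$ would separate $u$ from $v$. We can therefore map $(v,K)$ to $(x,\{u,v\})\in\mathcal Y$. The image determines $u$, as the member of the pair adjacent to $x$. It then determines $v$, and it determines $K$ as the component containing $(u,x)$. So the map is injective.

It follows that a uniformly random pivot from $U$ does not increase $d-s$ in expectation, and (2) gives the randomized bound. For the deterministic bound, try every pivot in $U$ at each step and choose one that does not increase $d-s$. ∎

### A.2. Proof of Corollary 3.2

For cluster deletion, $\nu=\mu(\mathcal G)$. Apply Theorem 2.1 to $\mathcal G$. No edge joins $C$ to $D$, so $\operatorname{rk}(\mathcal G-A)\le|C|+|D|-q$. By (G4),
$$\beta(\emptyset,A)\le2|A|+|C|+|D|-q=2\nu.$$
Theorem 3.1 gives the clustering, and a maximum matching of $\mathcal G$ gives the packing. The claw shows that 2 is optimal. ∎

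## B. Proofs for Rainbow Matchings

### B.1. Proof of Lemma 4.3

Clearly $\mu(F)\le\mu(F')$. If these are equal, every maximum matching of $F$ is maximum in $F'$, so $D$ can only grow.

Suppose $D$ is also unchanged. Passing from $F$ to $F'$ can then only enlarge $A$ and merge components on $D$. By (G4), the number of nodes minus $2\mu$ equals $q-|A|$, so this quantity is the same for both graphs. Hence neither change occurs. ∎

### B.2. Proof of Lemma 4.4

The case $t=0$ is trivial, so let $t\ge1$. For a spanning subgraph $J'$ of $J$, let $L(J')$ be the space of real skew-symmetric matrices $X$, indexed by nodes, that vanish outside the edges of $J'$ and satisfy $X\mathbf 1=0$. This is the space of circulations on $J'$, so
$$\dim L(J')=|E(J')|-\operatorname{rk}(J'). \tag{3}$$

Let $X^v$ denote $X$ with row and column $v$ deleted. Its Pfaffian is a signed sum with one monomial for each perfect matching of $J'-v$, and $\operatorname{Pf}(X^v)^2=\det X^v$.

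If a skew-symmetric $X$ has rank $2t$ and its kernel is spanned by $y$, then its adjugate is a nonzero multiple of $yy^{\mathsf T}$. In that case,
$$\operatorname{Pf}(X^v)\ne0\iff y_v\ne0. \tag{4}$$

*Claim: $J'$ is factor-critical if and only if some $X\in L(J')$ has rank $2t$.*

If such an $X$ exists, apply (4) with $y=\mathbf 1$. Every $\operatorname{Pf}(X^v)$ is nonzero, so every $J'-v$ has a perfect matching.

Conversely, let $J'$ be factor-critical. For a skew-symmetric matrix with independent variables on the edges of $J'$, each $\operatorname{Pf}(X^v)$ is a nonzero polynomial. Choose real values making all of them nonzero. Then $X$ has rank $2t$, since skew-symmetric matrices of odd order are singular. By (4), its kernel vector $y$ has no zero entry. The matrix $\operatorname{diag}(y)\,X\operatorname{diag}(y)$ therefore has rank $2t$, and it lies in $L(J')$. This proves the claim.

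Now fix a node $v$, and consider $p(X)=\operatorname{Pf}(X^v)$ as a polynomial on $L(J)$. It is homogeneous of degree $t$, and it is nonzero by the claim and (4).

For $g=(a,b)\in S$, the kernel of the linear form $X\mapsto X_{ab}$ on $L(J)$ is $L(J-g)$. By the claim, $p$ vanishes on this kernel. So the form is nonzero and divides $p$. By unique factorization, at most $t$ of these forms are distinct up to scaling. Their common kernel $L(J-S)$ thus has codimension at most $t$ in $L(J)$.

A factor-critical graph is connected, so $\operatorname{rk}(J)=2t$. By (3),
$$t\ \ge\ \dim L(J)-\dim L(J-S)\ =\ |S|+\operatorname{rk}(J-S)-2t.\qquad∎$$

### B.3. Proof of Lemma 4.5

Suppose $F-g$ still satisfies (G1)–(G3) for the sets $D_i,A,C$ of $F$. We show that $g$ is not critical.

If $D=\emptyset$, then $A=\emptyset$, and $F-g$ has a perfect matching. Otherwise, take any $v\in D_i$. By (G3) and Hall's theorem, $F-g$ has a matching from $A$ into distinct sets $D_j$ with $j\ne i$. Conditions (G1) and (G2) extend it to a matching that misses $v$, and its size is $\mu(F)$ by (G4). In both cases $h(F-g)=h(F)$.

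Deleting a critical edge must therefore violate one of (G1)–(G3). This gives the three possible locations.

*Part (a).* A critical edge inside $C$ belongs to every perfect matching of $F[C]$.

*Part (b).* We use a standard uncrossing argument. For $A'\subseteq A$, let $I(A')$ be the set of indices $i$ such that $A'$ has a neighbor in $D_i$.

Let $g_1$ and $g_2$ be distinct critical edges from $a$ to $D_{i_1}$ and $D_{i_2}$. For $j=1,2$, some set $A_j$ violates (G3) in $F-g_j$. Thus $a\in A_j$, we have $|I(A_j)|=|A_j|+1$, and $g_j$ is the only edge from $A_j$ to $D_{i_j}$. In particular, $i_1\ne i_2$.

Let $A_0=A_1\cap A_2$. Submodularity and (G3) give
$$|I(A_0)|\le|I(A_1)|+|I(A_2)|-|I(A_1\cup A_2)|\le|A_0|+1.$$
Both $i_1$ and $i_2$ lie in $I(A_0)$, and neither lies in $I(A_0\setminus\{a\})$. Hence $|I(A_0\setminus\{a\})|\le|A_0\setminus\{a\}|$, and (G3) forces $A_0=\{a\}$. So $I(\{a\})=\{i_1,i_2\}$, and $g_1,g_2$ are the only edges from $a$ to $D$.

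*Part (c).* Deleting a critical edge inside $D_i$ destroys the factor-criticality of $F[D_i]$. Apply Lemma 4.4 to each $F[D_i]$ and add the inequalities. ∎

### B.4. Proof of Lemma 4.6

Let $\delta=w(T_m)-w(T_{m-1})$. All members of $\mathcal F_m$ have the same set $R$ of edges with colors in $T$, and $|R|=w(T)$. Since Rule 1 does not apply,
$$\text{every edge of }H-T\text{ belongs to some member of }\mathcal F_m. \tag{5}$$

Deleting an edge that is not inside $D$ changes none of the $r_i$. Since Rule 2 does not apply, every such edge of $R$ is critical in every member of $\mathcal F_m$. By Lemma 4.5, $R$ splits into edges $R_C$ inside $C$, edges $R_A$ between $A$ and $D$, and edges $R_D$ inside $D$.

*Edges inside $C$.* Lemma 4.5(a) gives
$$|R_C|\le|C|/2. \tag{6}$$

*Edges between $A$ and $D$.* By Lemma 4.5(b), each node of $A$ meets at most two edges of $R_A$. If $a\in Z$, then by (5) some member of $\mathcal F_m$ has an edge from $a$ to $D$ that is not in $R$. Applying Lemma 4.5(b) to that member shows that $a$ meets at most one edge of $R_A$. Hence
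$$|R_A|\le|Z|+2|A\setminus Z|. \tag{7}$$

*Edges inside $D$.* Fix $F\in\mathcal F_m$. Let $S$ be the set of edges of $R_D$ that are critical in $F$, and let $B=R_D\setminus S$. We claim that every edge of $B$ is a bridge of $F[D]-S$.

Suppose instead that some cycle of $F[D]-S$ meets $B$. Among its edges in $B$, choose $g$ with color in $T_\ell\setminus T_{\ell-1}$ for the least possible $\ell$. No edge of the cycle has color in $T_{\ell-1}$, so the cycle lies in $F[D]-T_i$ for all $i<\ell$. Thus $r_i(F-g)=\rho_i$ for all $i<\ell$. Since $g$ is not critical, Rule 2 applies, a contradiction.

The claim gives $\operatorname{rk}(F[D]-S)=|B|+r_m(F)$. By Lemma 4.5(c),
$$|R_D|+r_m(F)=|S|+\operatorname{rk}(F[D]-S)\le\tfrac32(|D|-q). \tag{8}$$
Together with (G4), inequalities (6)–(8) show that $w(T_m)=|R|\le3\mu$.

*The remaining rank.* The graphs $F'[D]-T_{m-1}$, for $F'\in\mathcal F_m$, all have the same components. Indeed, members differing by one edge give nested graphs, these have equal rank by (C1), and the family is connected.

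By (5), each edge of $H[D]-T$ lies within one of these components. Exactly $\delta$ edges of $F$ have colors in $T_m\setminus T_{m-1}$, so
$$\operatorname{rk}(H[D]-T)\le\rho_{m-1}\le r_m(F)+\delta.$$
No edge of $H-T$ joins $D$ to $C$, again by (5). None joins $D$ to $A\setminus Z$, by the definition of $Z$. Therefore
$$\operatorname{rk}(H-T-Z)\le r_m(F)+\delta+|A\setminus Z|+|C|. \tag{9}$$

Substituting (6)–(9) into (1) and using (G4) gives
$$\beta(T,Z)\le\tfrac32|C|+3|A|+\tfrac32(|D|-q)+\delta=3\mu+\delta.\qquad∎$$

### B.5. Proof of Theorem 4.1

*Lower bound.* An admissible matching has at most $w(T)$ edges with colors in $T$, and at most $|Z|$ edges meeting $Z$. Its other edges form a forest in $H-T-Z$. Hence $\nu\le\beta(T,Z)$.

*Progress of Algorithm 2.* The *signature* of a chain is the sequence
$$\big(\mu,\ |D|,\ -w(T_1),\ \rho_1,\ -w(T_2),\ \dots,\ \rho_{m-1},\ -w(T_m)\big).$$
We order signatures lexicographically, with a proper prefix counted as smaller. We check that Rules 1–3 produce chains, and that each case except Rule 1(c) increases the signature. Families stay nested, and they stay connected because each inserted set differs by one edge from a member of $\mathcal F_m$.

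- In Rule 1, the set $F'$ is admissible, and every color full in $F$ remains full. Inserting $F'$ therefore changes none of the retained sets $T_j$. Also $h(F')\ge h(F)$ and $r_j(F')\ge r_j(F)$ for all $j$.
  - Case (a) increases the height.
  - Case (b) preserves (C1), by the minimality of $i$ and because the new last family has one member. It increases $\rho_i$ and leaves earlier entries unchanged.
  - Case (c) preserves (C1) and the signature, and enlarges the union of the members of $\mathcal F_m$.
- In Rule 2, the set $F-g$ has the same height as $F$, and the hypothesis preserves (C1). The sets $T_1,\dots,T_{\ell-1}$ are unchanged, while $T_\ell$ loses the color of $g$. So $-w(T_\ell)$ increases and earlier entries are unchanged.
- Rules 1(b), 1(c), and 2 preserve (C2). They never lengthen the chain, and in the new chain only the last set $T_j$ can differ from before.
- Rule 3 preserves (C1), since the new last family has one member. It preserves (C2) by its hypothesis and Lemma 4.6. It extends the signature.

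*Termination.* The gaps in (C2) are positive integers with sum at most $3\mu$, so $m-1\le3\mu$. Every signature entry is an integer of absolute value at most $N$. There are thus finitely many signatures. Rule 1(c) is used at most $N$ times in a row, so the algorithm terminates for every $\varepsilon\ge0$.

At termination, $M$ is admissible and $|M|=\mu$. Since Rule 3 does not apply, Lemma 4.6 gives
$$\beta(T,Z)\le(3+\varepsilon)|M|.$$
Taking $\varepsilon=0$ proves $\min\beta(T,Z)\le3\nu$.

*Running time.* Let $0<\varepsilon\le1$. If $m\ge2$, then (C2) gives $(m-1)\varepsilon\mu<3\mu$, so $m<1+3/\varepsilon$. There are therefore $N^{O(1/\varepsilon)}$ signatures and $N^{O(1/\varepsilon)}$ steps. Each step stores at most one new edge set. Testing the rules requires only ranks and Gallai–Edmonds decompositions of stored sets and of their one-edge modifications. The total time is $N^{O(1/\varepsilon)}$.

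*Tightness.* Color $K_4$ so that its three perfect matchings are the color classes, each with capacity 1. Then $\nu=1$. If $\beta(T,Z)\le2$, then $(|T|,|Z|)$ must be $(0,0)$, $(1,0)$, $(2,0)$, or $(0,1)$. These give $\beta=3$, $4$, $4$, and $4$, respectively. Hence $\min\beta(T,Z)=3$. ∎
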